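# Real Koopman Eigenvalues Set the Speed Limit for Switching $C^1$-Generic Bistable Systems with a Nonnegative Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a bistable system can be moved between its stable fixed points when the input can be added but not withdrawn. We consider $C^2$ control-affine systems of at most linear growth, with one bounded nonnegative input, for which switching is feasible. For a set of such systems that is open and dense in the $C^1$ topology, we prove that the minimal time to reach the $\varepsilon$-ball around the target is $\rho^{-1}\ln(1/\varepsilon)+O(1)$, where either $-\rho$ is a *real* eigenvalue of the Jacobian at the target or $\rho=\infty$. One finite train of pulses, independent of $\varepsilon$, attains this time up to an additive constant. Monotonicity is not required. For every monotone system with an irreducible, nondegenerate linearization, some pulse train converges at least at the rate of the second real eigenvalue, and in finite time if there is none. For the eight-species repressilator studied by Sootla, Mauroy and Gonçalves, the optimal rate is exactly $1+\sqrt{51}/25\approx1.29$, while no single pulse has a rate above $0.80$.

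## 1. Introduction

Many biological switches can be actuated in one direction only: an inducer is easy to add to a culture and hard to take out. Measurements are also scarce, which favors simple open-loop signals. For monotone bistable systems, such as the genetic toggle switch (Gardner et al., 2000), Sootla et al. (2016a) described the rectangular pulses that produce a switch. Sootla et al. (2016b) then asked how long the state takes to come close to the target. They evaluated the dominant Koopman eigenfunction $s_1$ at the end of the pulse and called the result the switching function. Sootla et al. (2018) subsequently solved, for monotone systems, the problem of reaching the set $\{|s_1|\le\varepsilon\}$ in minimal time with a pulse.

This set is bounded by isostables (Mauroy et al., 2013), and in dimension two or more it is not a small neighborhood of the target, since it contains the whole hypersurface $s_1=0$. The best pulses are those that end near this hypersurface, and for them $s_1$ no longer measures the distance to the target. Two questions therefore remain. How soon can the state itself be brought within $\varepsilon$ of the target? And how much time is lost by using pulses in place of arbitrary inputs or feedback?

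In this paper, we answer both questions, up to an additive constant, for a $C^1$-open and dense set of control-affine systems with one input in $[0,\mu]$. For these systems the minimal time is either bounded or equal to $\ln(1/\varepsilon)/|\lambda|+O(1)$, where $\lambda$ is a real eigenvalue of the Jacobian at the target. A fixed finite pulse train is optimal to this accuracy for all $\varepsilon$ at once. In particular, oscillatory modes do not limit the rate, however slowly they decay. For monotone systems with an irreducible, nondegenerate linearization, and for a class of eventually monotone systems, we show that the dominant real mode can be removed as well.

Several ingredients have a history. Real eigenvalues are the classical obstruction to local controllability with positive inputs (Saperstone and Yorke, 1971; Brammer, 1972). Cancelling oscillatory modes of a linear system by timed positive impulses is the idea of input shaping (Singer and Seering, 1990). Accelerating relaxation by removing slow modes is studied in physics in connection with the Mpemba effect (Gal and Raz, 2020; Beato and Teza, 2025). Our regular pulse trains are a version of the normal reachability of Sussmann (1976), and one of our perturbation arguments is in the spirit of $C^1$ connecting lemmas (Hayashi, 1997).

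The main contribution is the global optimality statement, which to our knowledge is new. Its lower bound must cover every measurable input, including those that leave the neighborhood of the target many times and use the nonlinearity to return from a better direction. The proof does not analyze exact time-optimal controls, for which the generic regularity theory still allows iterated accumulations of switchings (Boarotto and Sigalotti, 2019).

Section 2 collects background material. Section 3 states the main results, and Section 4 applies them to three examples. The proofs of the main results are in the appendices.

## 2. Preliminaries

Fix $\mu>0$ and consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\tag{1}$$
where $f,g$ are $C^2$ and grow at most linearly. An *input* is a measurable function with values in $[0,\mu]$. The signal generated by a feedback law along a solution is thus an input. We write $\phi(t,x,u)$ for the flow, and $\Phi(t,s)$ for the transition matrix of the linearization along a given trajectory. Motion with $u=0$ is called *free*.

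A *pulse train* $u_{\mathbf t}$ with switching times $\mathbf t=(t_1,\dots,t_{2N})$, $0<t_1<\dots<t_{2N}$, equals $\mu$ on the intervals $[t_{2i-1},t_{2i}]$ and $0$ elsewhere. For $T>t_{2N}$,
$$\partial_{t_i}\phi(T,x,u_{\mathbf t})=(-1)^i\mu\,\Phi(T,t_i)\,g(x(t_i)).\tag{2}$$

*Koopman Operator.* Let $x^\bullet$ be a stable hyperbolic fixed point of $f$ with basin $\mathcal B(x^\bullet)$. Put $J=Df(x^\bullet)$ and $b=g(x^\bullet)$. We call $(J,b)$ *nondegenerate* if it is controllable, the eigenvalues of $J$ are simple, and two of them have the same real part only when they are conjugate. Assume this, and order the eigenvalues so that $0>\Re\lambda_1\ge\dots\ge\Re\lambda_n$.

By controllability, the left eigenvectors can be normalized by $w_j^Tb=1$. The dual basis of right eigenvectors then satisfies $b=\sum_jv_j$. We use the Euclidean norm $|\xi|^2=\sum_j|w_j^T\xi|^2$. It decreases strictly along nonzero solutions of $\dot\xi=J\xi$, and so does $|x-x^\bullet|$ along free motion near $x^\bullet$.

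**Proposition 1** (Hartman, 1960; Lan and Mezić, 2013). *There is a $C^1$ diffeomorphism $S:\mathcal B(x^\bullet)\to\mathbb R^n$ with $S(x^\bullet)=0$, $DS(x^\bullet)=I$ and $S(\phi(t,x,0))=e^{Jt}S(x)$.*

The functions $s_j=w_j^TS$ are eigenfunctions of the Koopman operator, that is, $s_j(\phi(t,x,0))=e^{\lambda_jt}s_j(x)$. Along a controlled trajectory in the basin,
$$\tfrac{d}{dt}S(x)=JS(x)+DS(x)g(x)\,u.\tag{3}$$

Call $k\in\{0,\dots,n\}$ a *cut* if $k=0$, $k=n$, or $\Re\lambda_k>\Re\lambda_{k+1}$. For a cut $k$, let $\Pi_k=\sum_{j\le k}v_jw_j^T$, let $E_k=\Pi_k\mathbb R^n$, and put
$$W_k=\{x\in\mathcal B(x^\bullet)\mid s_1(x)=\dots=s_k(x)=0\}.$$
Thus $W_0=\mathcal B(x^\bullet)$ and $W_n=\{x^\bullet\}$. For $0<k<n$, the set $W_k$ is a strong stable manifold. It consists of the points whose free orbits satisfy $|x(t)-x^\bullet|=O(e^{\Re\lambda_{k+1}t})$.

We use two standard continuity properties. The first follows from the Arzelà–Ascoli theorem because (1) is affine in $u$ (cf. Sontag, 1998). For the second, see Hirsch et al. (1977, Theorem 5.1).

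**Proposition 2.** *(i) The inputs on $[0,T]$ form a weak-$*$ sequentially compact set. Pulse trains are dense in it, even if finitely many switching times in $(0,T)$ are prescribed. If the inputs converge weak-$*$, the initial states converge, and $f,g$ converge in $C^1$, then the trajectories and the matrices $\Phi$ converge uniformly on $[0,T]$.*

*(ii) For a cut $0<k<n$, a neighborhood of $x^\bullet$ in $W_k$ is a $C^1$ disk tangent to $\ker\Pi_k$. It varies continuously in the $C^1$ topology under $C^1$-small changes of $f$.*

*Monotone and Eventually Monotone Systems.* Let $\mathcal K$ be a closed, convex, pointed cone with nonempty interior. Write $x\preceq y$ if $y-x\in\mathcal K$, and $x\ll y$ if $y-x\in\operatorname{int}\mathcal K$. Let $\mathcal D$ be an open set that is forward invariant under all inputs.

The system is *monotone* on $\mathcal D$ if $x\preceq y$ in $\mathcal D$ and $u\le v$ imply $\phi(t,x,u)\preceq\phi(t,y,v)$ for all $t\ge0$ (Angeli and Sontag, 2003). The unforced system is *uniformly eventually monotone* on $\mathcal D$ if there is $t_0$ such that $x\preceq y$ in $\mathcal D$ implies $\phi(t,x,0)\preceq\phi(t,y,0)$ for all $t\ge t_0$ (Sootla and Mauroy, 2018).

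## 3. Shaping Pulse Trains to Switch in Minimal Time

A switching problem is a quadruple $\Sigma=(f,g,x^*,x^\bullet)$. We make the following assumptions.

**A1.** The maps $f,g:\mathbb R^n\to\mathbb R^n$ are $C^2$ and grow at most linearly.

**A2.** The points $x^*\ne x^\bullet$ are stable hyperbolic fixed points of $f$, and some input steers $x^*$ into $\mathcal B(x^\bullet)$.

**A3.** The linearization $(J,b)$ at $x^\bullet$ is nondegenerate.

Other attractors are allowed. If all trajectories from $x^*$ stay in a compact set, the growth condition can be arranged by cutting off $f$ and $g$ away from that set.

Let $\mathfrak X$ be the set of problems satisfying A1–A3, with the topology given by the possibly infinite distance
$$\|f-\tilde f\|_{C^1(\mathbb R^n)}+\|g-\tilde g\|_{C^1(\mathbb R^n)}+|x^*-\tilde x^*|+|x^\bullet-\tilde x^\bullet|.$$
Assumption A3 is open and dense among problems satisfying A1 and A2. The cuts, and the indices $j$ for which $\lambda_j$ is real, are locally constant on $\mathfrak X$.

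Our goal is to determine the minimal time
$$\mathcal T(\varepsilon)=\inf\{t\ge0\mid |\phi(t,x^*,u)-x^\bullet|\le\varepsilon\text{ for some input }u\}.$$
We first extend the switching function to several pulses and several modes.

**Definition 3.** For a cut $k$ and a pulse train that steers $x^*$ into $\mathcal B(x^\bullet)$, the *switching function of order $k$* is
$$r_k(\mathbf t)=e^{-JT}\,\Pi_kS(\phi(T,x^*,u_{\mathbf t}))\in E_k,$$
which does not depend on $T\ge t_{2N}$. The train *cancels $k$ modes regularly* if $r_k(\mathbf t)=0$ and $Dr_k(\mathbf t)$ has rank $k$.

For one pulse and $k=1$, this is the function $r(\mu,\tau)$ of Sootla et al. (2016b) up to a nonvanishing factor. We attach three cuts to each $\Sigma\in\mathfrak X$:

- $k_-$ is the largest number of modes that a pulse train cancels regularly;
- $k_0$ is the largest cut $k$ such that some input steers $x^*$ into $W_k$;
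- $k_+$ is the largest value that $k_0$ takes in every neighborhood of $\Sigma$.

By A2 and Proposition 2(i) these are well defined, and $k_-\le k_0\le k_+$. Put $\rho_\pm=-\Re\lambda_{k_\pm+1}$, with $\rho_\pm=\infty$ when $k_\pm=n$. Finally, let
$$\Lambda=\{-\lambda\mid\lambda\text{ is a real eigenvalue of }J\}\cup\{\infty\}.$$

**Theorem 4.** *For every $\Sigma\in\mathfrak X$, the rates $\rho_-\le\rho_+$ belong to $\Lambda$. Moreover:*

*(i) Some pulse train $u$ satisfies $|\phi(t,x^*,u)-x^\bullet|\le Ce^{-\rho_-t}$ for all $t\ge0$ if $\rho_-<\infty$, and reaches $x^\bullet$ in finite time if $\rho_-=\infty$.*

*(ii) If $\rho_+<\infty$, there is $c>0$ such that*
$$|\phi(t,x^*,u)-x^\bullet|\ge c\,e^{-\rho_+t}\qquad\text{for all inputs }u\text{ and all }t\ge0.$$

*(iii) The set $\mathfrak G=\{\Sigma\in\mathfrak X\mid\rho_-=\rho_+\}$ is open and dense in $\mathfrak X$, and $k_-=k_+$ is locally constant on it.*

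The proof is in Appendix A. On $\mathfrak G$ we write $\rho$ for the common rate. Parts (i) and (ii) immediately give the following.

**Corollary 5.** *For $\Sigma\in\mathfrak G$, with the convention $1/\infty=0$,*
$$\mathcal T(\varepsilon)=\frac1\rho\ln\frac1\varepsilon+O(1)\qquad(\varepsilon\to0).$$
*There are one pulse train and one constant $C$ such that, for every $\varepsilon\in(0,1)$, the resulting trajectory stays within $\varepsilon$ of $x^\bullet$ from time $\mathcal T(\varepsilon)+C$ on.*

So when the system is in $\mathfrak G$ and the model is known, feedback, intermediate amplitudes and infinitely many switchings can together save only a bounded amount of time.

Monotonicity adds the information that the dominant mode can be removed. The next result does not require $\Sigma\in\mathfrak G$.

**Theorem 6.** *Let $\Sigma\in\mathfrak X$ and $x^*,x^\bullet\in\mathcal D$. Suppose that $\lambda_1$ is real and that $w_1^T\xi>0$ for all nonzero $\xi\in\mathcal K$. Suppose also that either*

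*(a) the system is monotone on $\mathcal D$, or*

*(b) the unforced system is uniformly eventually monotone on $\mathcal D$, $x^*\preceq x^\bullet$, and $\mathcal B(x^*)\cup\mathcal B(x^\bullet)$ is dense in $\mathcal D$.*

*Then $k_-\ge1$. Hence some pulse train converges at least at the rate of the second largest real eigenvalue of $J$. If $\lambda_1$ is the only real eigenvalue, some pulse train reaches $x^\bullet$ in finite time.*

In case (a), if $\mathcal K$ is an orthant and $J$ is irreducible, the conditions on $\lambda_1$ and $w_1$ hold automatically by the Perron–Frobenius theorem, since $b\in\mathcal K\setminus\{0\}$.

In general, the linearization alone does not decide which element of $\Lambda$ occurs.

**Proposition 7.** *For every nondegenerate pair $(J,b)$ with $J$ Hurwitz, every element of $\Lambda$ is the rate $\rho$ of some $\Sigma\in\mathfrak G$ with this linearization.*

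Theorem 6 and Proposition 7 are proved in Appendix B.

## 4. Examples

In each example, $\mu$ is any amplitude for which switching is feasible. We do not assume that the example belongs to $\mathfrak G$.

*Eight Species Generalized Repressilator.* The main example of Sootla et al. (2016b) is
$$\dot x_i=h(x_{i-1})-x_i+\delta_{i1}u,\qquad h(s)=1+\frac{100}{1+s^2},\qquad i\in\mathbb Z/8\mathbb Z.$$
It is monotone on the positive orthant for the cone $P\mathbb R^8_{\ge0}$, where $P=\operatorname{diag}(1,-1,\dots,1,-1)$. The two stable fixed points are $x^\bullet=(H,L,\dots,H,L)$ and $x^*=(L,H,\dots,L,H)$, with $H,L=25\pm\sqrt{574}$. The eigenvalues of $J$ are
$$-1+ae^{\mathrm i\pi j/4},\quad j=0,\dots,7,\qquad a=\sqrt{h'(H)h'(L)}=\sqrt{51}/25.$$
Assumption A3 holds, and the real eigenvalues are $-1\pm a$. By Theorem 6, some pulse train cancels the first seven modes and converges at least at rate $1+a$.

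No input does better. Put $c_i=|h'(x_i^\bullet)|^{1/2}$ and $A(x)=\sum_ic_i(x_i-x_i^\bullet)$. Then $c_{i+1}h'(x_i^\bullet)=-ac_i$. Trajectories from $x^*$ stay in $[1,\infty)^8$, and $h$ is convex on $[1,\infty)$. Bounding $h$ below by its tangents gives
$$\dot A\ge-(1+a)A+c_1u.$$
Since $A(x^*)=4(H-L)(c_2-c_1)>0$, we have $A(x(t))\ge A(x^*)e^{-(1+a)t}>0$. Therefore
$$\mathcal T(\varepsilon)=\frac{\ln(1/\varepsilon)}{1+\sqrt{51}/25}+O(1).$$

A single pulse on $[0,\tau]$ cannot attain this rate. Away from the switching times, $p=P\dot x$ solves $\dot p_i=-p_i+|h'(x_{i-1})|p_{i-1}$. For such equations the number of cyclic sign changes of $p$ does not increase (Mallet-Paret and Smith, 1990). We have $p(0+)=\mu e_1$, so all entries of $p(\tau-)$ are positive. Only $p_1$ jumps at $\tau$, so $p$ has at most two sign changes afterwards.

Suppose that $x(\tau)\in W_3$. Then $c_ip_i(t)$ is asymptotically proportional to $\cos(\omega t+\varphi-\pi ji/4)$ for some $j\in\{2,3,4\}$. This gives $2j\ge4$ sign changes at arbitrarily large times, which is impossible. Hence a single pulse converges at rate at most $1-a/\sqrt2\approx0.80$. The dominant rate is $1-a\approx0.71$, and the optimal rate is $1+a\approx1.29$.

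*Genetic Toggle Switch.* Let $n=2$, $g=e_1$ and $x^*\ll x^\bullet$ in the standard order. Suppose that $\partial f_1/\partial x_2>0$ and $\partial f_2/\partial x_1>0$ on an open invariant rectangle containing both points. Models of two mutually repressing genes take this form after one variable changes sign. Theorem 6 gives $\rho_-\ge|\lambda_2|$, and we show that this rate is optimal.

Put $y=x-x^\bullet$ and $Z=\{y_1<0,\ y_2>\kappa y_1\}$. For small $\kappa>0$, trajectories from $x^*$ start outside $Z$. They cannot enter it, for the following reasons.

- From $y=0$, monotonicity keeps $y\succeq0$.
- On the ray $y_1=0<y_2$, we have $\dot y_1>0$.
- On the ray $y_2=\kappa y_1<0$, the state lies in the compact order interval $[x^*,x^\bullet]$. There $\frac d{dt}(y_2-\kappa y_1)\le(m-O(\kappa))\,y_1<0$, where $m>0$ is the minimum of $\partial f_2/\partial x_1$ on that interval.

The cone $\mathcal C_2$ of Appendix A is generated by $-e_1$ and $-v_2$, and $v_2=e_1-v_1$ has signs $(+,-)$. So $\mathcal C_2\setminus\{0\}\subset Z$. Lemma 13 below, applied from the last entry into a small ball around $x^\bullet$, gives $|y(t)|\ge ce^{\lambda_2t}$ for all inputs. Thus $\mathcal T(\varepsilon)=\ln(1/\varepsilon)/|\lambda_2|+O(1)$. In contrast to the repressilator, any single pulse with $r(\mu,\tau)=0$ is optimal up to an additive constant.

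*Lorenz System.* Consider the non-monotone example of Sootla et al. (2016b):
$$\dot x_1=10(x_2-x_1)+u,\qquad\dot x_2=x_1(2-x_3)-x_2+u,\qquad\dot x_3=x_1x_2-\tfrac83x_3.$$
Its trajectories from $x^*$ are uniformly bounded. At the target $(c,c,1)$, with $c^2=8/3$, the vectors $b=(1,1,0)$, $Jb=(0,0,2c)$ and $J^2b=(0,-2c^2,-16c/3)$ are independent. The characteristic polynomial $\lambda^3+\frac{41}3\lambda^2+32\lambda+\frac{160}3$ has roots near $-1.21\pm1.81\mathrm i$ and $-11.24$. By Theorem 4, some pulse train converges at a rate above $11.2$, which is more than nine times the dominant rate.

## 5. Conclusion

For a $C^1$-open and dense set of bistable control-affine systems with one bounded nonnegative input, either the target can be reached exactly, or the best convergence rate is given by a real eigenvalue. In both cases a finite pulse train is time-optimal up to a constant.

Three limitations remain. We prove density in the $C^1$ topology only, and do not know whether it holds in $C^r$ for $r\ge2$. The additive constant is not estimated, and it may be large because the construction uses long pauses. Finally, regular cancellation survives a small change of the model only if the switching times are adjusted, so feedback can still be useful when the model is uncertain.

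## Appendix A. Proof of Theorem 4

We translate coordinates so that $x^\bullet=0$. The first two lemmas show that short pulses near the target remove oscillatory modes. The next two show that a small change of the system makes any cancellation regular. The last two lead to the lower bound.

For a cut $k$, let $Q_k\subset E_k$ be the closed convex cone generated by $\{e^{-Jt}\Pi_kb\mid t\ge0\}$, and put
$$\mathcal C_k=\{\xi\in\mathbb R^n\mid-\Pi_k\xi\in Q_k\}.$$
By controllability, $Q_k$ has nonempty interior in $E_k$. So $\mathcal C_k$ is a closed convex cone and is the closure of its interior. Put $M=2+|b|$.

**Lemma 8.** *Let $k\ge1$ be a cut, and let $\xi_m\to\xi\in\operatorname{int}\mathcal C_k$ and $\delta_m\downarrow0$. For large $m$, some pulse train steers $\delta_m\xi_m$ into $W_k$, and the derivative of $\Pi_kS$ at the endpoint with respect to the pulse lengths has rank $k$. If $\lambda_k$ is real, this trajectory and its free continuation satisfy $|x|\le M\delta_m|\xi|$.*

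*Proof.* We can write
$$-\Pi_k\xi=\sum_{i=1}^Nc_ie^{-Jt_i}\Pi_kb,\qquad0<t_1<\dots<t_N,\quad c_i>0,\tag{4}$$
where the vectors $e^{-Jt_i}\Pi_kb$ span $E_k$. Indeed, every interior point of $Q_k$ is a finite positive combination of generators with $t>0$. Apply this after subtracting from $-\Pi_k\xi$ a small positive combination of generators that form a basis.

For $c'$ near $c$, apply pulses of lengths $\delta c_i'/\mu$, preceded by pauses of lengths $t_1,t_2-t_1,\dots,t_N-t_{N-1}$. Use the variable $\zeta=x/\delta$. During a pause the vector field is $\delta^{-1}f(\delta\zeta)$, which tends to $J\zeta$. During a pulse, with time measured in units of $\delta/\mu$, it is $g(\delta\zeta)+f(\delta\zeta)/\mu$, which tends to $b$. Also $\delta^{-1}S(\delta\zeta)\to\zeta$. All three limits hold in $C^1$ on compact sets as $\delta\to0$.

Consequently, $\delta_m^{-1}\Pi_kS$ of the endpoint converges in $C^1$, as a function of $c'$, to
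$$c'\mapsto e^{Jt_N}\Pi_k\Big(\xi+\sum_ic_i'e^{-Jt_i}b\Big).$$
This affine map is onto $E_k$ and vanishes at $c$. By the inverse function theorem, for large $m$ the true map has a zero of rank $k$, and these zeros can be chosen to tend to $c$.

If $\lambda_k$ is real, applying $w_k^T$ to (4) gives $0<\sum c_i\le\sum c_ie^{-\lambda_kt_i}\le|\xi|$. The limiting path therefore has norm at most $(1+|b|)|\xi|$. Free motion near $0$ decreases the norm, and the last claim follows. ∎

**Lemma 9.** *If $k=k_-<n$, then $\lambda_{k+1}$ is real.*

*Proof.* Suppose not. Then $l=k+2$ is a cut. The projection $\Pi_l-\Pi_k$ maps the curve $e^{-Jt}\Pi_lb$ to a spiral around the origin of a plane, so it maps $Q_l$ onto that plane. A linear map sends the relative interior of a convex set onto the relative interior of its image. Hence some interior point of $Q_l$ projects to $0$. In other words, there is $\xi\in E_k\cap\operatorname{int}\mathcal C_l$.

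Take a pulse train that cancels $k$ modes regularly, and a time $T$ after its end. By slightly changing its switching times, we can give $\Pi_kS(x(T))$ any sufficiently small value in $E_k$, while $S(x(T))$ stays bounded.

Choose $\beta$ with $\Re\lambda_{k+1}<-\beta<\Re\lambda_k$, where $\lambda_0=0$. Put $\delta_m=e^{-\beta m}$. Since $\delta_me^{-Jm}\xi\to0$, for large $m$ we can arrange that $\Pi_kS(x(T))=\delta_me^{-Jm}\xi$. After a pause of length $m$,
$$S(x(T+m))=\delta_m\xi+O(e^{\Re\lambda_{k+1}m})=\delta_m(\xi+o(1)).$$
Thus $x(T+m)=\delta_m(\xi+o(1))$. Appending the pulses of Lemma 8 cancels $l$ modes regularly, which contradicts the definition of $k_-$. ∎

We next perturb $f$ to $f+\chi\theta$, where $\chi\ge0$ is a smooth function with compact support and $\theta\in\mathbb R^n$.

**Lemma 10.** *Let $x(\cdot)$ be a trajectory on $[0,T]$ with input $u$, and suppose that*
$$\int_0^T\chi(x(t))\,\Phi(T,t)\,dt\quad\text{is invertible.}\tag{5}$$
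*Let $u_m\to u$ weak-$*$. Let $y_m(\theta)$ be continuous maps that converge to $x(0)$ uniformly for $\theta$ near $0$. Then there are $\theta_m\to0$ such that, for large $m$, the input $u_m$ steers the system $(f+\chi\theta_m,g)$ from $y_m(\theta_m)$ to $x(T)$ in time $T$.*

*Proof.* Let $F_m(\theta)$ be the perturbed endpoint from $y_m(\theta)$ under $u_m$, and let $F(\theta)$ be the perturbed endpoint from $x(0)$ under $u$. By Proposition 2(i), $F_m\to F$ uniformly near $0$. We have $F(0)=x(T)$, and $DF(0)$ is the matrix in (5). So $F-x(T)$ has nonzero Brouwer degree on every small ball around $0$. On each such ball, the same holds for $F_m-x(T)$ when $m$ is large. ∎

Condition (5) holds whenever $\chi(x(\cdot))$ is not identically zero and vanishes outside a short enough time interval. Indeed, for $t_0$ in that interval, the matrix is $\Phi(T,t_0)$ times a positive multiple of an average of the matrices $\Phi(t_0,t)$, which are close to $I$.

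**Lemma 11.** *(i) Arbitrarily close to $\Sigma$ there is $\tilde\Sigma\in\mathfrak X$ with the same $(J,b)$ and with $k_-(\tilde\Sigma)\ge k_0(\Sigma)$.*

*(ii) If some nonconstant trajectory of $\Sigma$ starts and ends at $0$, then $k_+(\Sigma)=n$.*

*Proof.* (i) Let $k=k_0(\Sigma)$. Take a trajectory from $x^*$ that first meets $W_k$ at time $T_0$, and continue it freely.

If $k<n$, the trajectory never meets $0$, and its free part is injective and tends to $0$. For large $t_0$, the point $x(t_0)$ is therefore visited only once. A bump $\chi$ supported close enough to $x(t_0)$ is met only at times close to $t_0$.

If $k=n$, take $t_0<T_0$ close to $T_0$ and a bump around $x(t_0)$ of radius $|x(t_0)|/2$. It is met only at times close to $T_0$.

In both cases $\chi$ vanishes near $x^*$ and $0$. For all large $T$, condition (5) holds and the free orbit of $x(T)$ avoids the support of $\chi$. Hence $x(T)$ also belongs to the set $W_k$ of each perturbed system.

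By controllability, there are $\sigma_1,\dots,\sigma_n>0$ such that the vectors $e^{J\sigma_i}b$ are independent. Fix $T$ so large that the vectors $\Phi(T,T-\sigma_i)g(x(T-\sigma_i))$ are independent too. Approximate $u$ on $[0,T]$ weak-$*$ by pulse trains $u_m$ that end before $T$ and switch at every time $T-\sigma_i$.

Lemma 10, with $y_m=x^*$, gives systems tending to $\Sigma$ in which $u_m$ steers $x^*$ exactly to $x(T)$. By (2) and Proposition 2(i), for large $m$ the endpoint has rank $n$ as a function of the switching times. So $u_m$ cancels $k$ modes regularly.

(ii) Passing to a subinterval, assume that $x(0)=x(T)=0$ and $x(t)\ne0$ on $(0,T)$. Write $f(x(t))=A(t)x(t)$ with $A$ bounded. Variation of constants gives
$$x(t)=(b+o(1))\int_0^tu\quad(t\downarrow0),\qquad x(t)=-(b+o(1))\int_t^Tu\quad(t\uparrow T).$$
So the loop leaves $0$ inside the half-space $\langle b,x\rangle>0$ and returns inside the opposite one. Take $t_0$ close to $T$, and a bump around $x(t_0)$ supported in $\{\langle b,x\rangle<0,\ |x|<2|x(t_0)|\}$. It is met only at times close to $T$, so (5) holds.

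In the perturbed system, start at $x^*$, apply the input from A2, and pause for time $m$. Call the resulting state $y_m(\theta)$. The unperturbed trajectory enters a small ball around $0$ that is invariant under free motion and on which $\chi=0$. The same is then true for small $\theta$, so $y_m\to0$ uniformly. Lemma 10, with $u_m=u$, gives systems tending to $\Sigma$ in which $0$ is reached from $x^*$. ∎

From now on $\lambda=\lambda_l$ denotes a real eigenvalue, so that $l$ is a cut. For $t\ge0$, the operator $e^{\lambda t}e^{-Jt}\Pi_l$ has norm at most one, and
$$\gamma(t):=e^{\lambda t}e^{-Jt}\Pi_lb=v_l+\sum_{j<l}e^{(\lambda-\lambda_j)t}v_j$$
tends to $\gamma(\infty):=v_l$. The convex hull $\Gamma$ of $\gamma([0,\infty])$ is compact and lies in the hyperplane $w_l^T\xi=1$. Therefore
$$Q_l=\mathbb R_{\ge0}\,\Gamma.\tag{6}$$

On a trajectory from $x^*$, call $t$ a *record time*, and $x(t)$ a *record point*, if $|x(s)|\ge|x(t)|$ for all $s\le t$. A change of the system inside the ball $|x|<|x(t)|$ does not affect the trajectory up to a record time $t$. The next lemma rests on this observation.

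**Lemma 12.** *Let $x_m\to0$ be nonzero record points, possibly for different inputs. If $x_m/|x_m|\to\xi\in\mathcal C_l$, then $k_+\ge l$.*

*Proof. Step 1: an impulsive path.* By (6),
$$-\Pi_l\xi=\sum_{i=1}^Nc_ie^{-Jt_i}\Pi_lb+c_\infty v_l,$$
with $0\le t_1<\dots<t_N$, $c_i>0$ and $c_\infty\ge0$. If the sum is empty, put $t_N=0$. Let $\xi(t)$ start at $\xi$, follow $\dot\xi=J\xi$, and jump by $c_ib$ at time $t_i$. We regard each jump as a straight segment of the path. Then
$$-\Pi_l\xi(t)=\sum_{t_i>t}c_ie^{-J(t_i-t)}\Pi_lb+c_\infty e^{\lambda t}v_l,$$
so the path stays in $\mathcal C_l$.

*Step 2: moving the fixed point.* We claim that there is a smooth function $\chi$, supported in the open unit ball and equal to $1$ on a ball $|\zeta|\le R'$, with the following property. For some arbitrarily small $\theta\in\mathbb R^n$, finitely many positive jumps along $b$ and arcs of
$$\dot\zeta=J(\zeta-\chi(\zeta)\theta)\tag{7}$$
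lead from $\xi$ to a point $\xi'$ with
$$\xi'-\theta\in\operatorname{int}\mathcal C_l,\qquad M|\xi'-\theta|<R'/2.\tag{8}$$

Suppose first that the path of Step 1 meets $0$. It first does so during a jump, because a free arc cannot reach $0$. Choose the support of $\chi$ disjoint from the preceding free arcs, so that these arcs also solve (7). Stop the jump at $\xi'=-\alpha b\in\mathcal C_l$, where $\alpha>0$ is so small that $M|\xi'|<R'/2$. Since $\operatorname{int}\mathcal C_l$ is dense in $\mathcal C_l$, there are arbitrarily small $\theta$ satisfying (8).

Suppose next that the path never meets $0$. Choose $R<1$ smaller than the distance from $0$ to the path up to and including time $t_N$. Let $\chi$ be radially nonincreasing, equal to $1$ for $|\zeta|\le R'$ and to $0$ for $|\zeta|\ge R$, where $R'<R$ is close to $R$. Choose $T>t_N$ with $M|\xi(T)|<R'/2$. Let $\xi_\theta(T)$ be the endpoint obtained by following (7) after $t_N$, and put $G(\theta)=\xi_\theta(T)-\theta$. Integration by parts gives
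$$DG(0)=-I-\int_{t_N}^Te^{J(T-t)}J\,\chi(\xi(t))\,dt=-\int_{t_N}^Te^{J(T-t)}\,\frac{d}{dt}\chi(\xi(t))\,dt.$$
The function $\frac d{dt}\chi(\xi(t))$ is a probability density. It is supported on the time interval during which $R'\le|\xi(t)|\le R$. This interval is short when $R'$ is close to $R$, and then $DG(0)$ is invertible, whatever the value of $T$. So $G$ maps neighborhoods of $0$ onto neighborhoods of $G(0)=\xi(T)\in\mathcal C_l$. This gives (8) with $\xi'=\xi_\theta(T)$, and proves the claim.

*Step 3: the nonlinear system.* Fix such a $\theta$ with $|\theta|<R'/2$. Put $\delta_m=|x_m|$ and
$$\psi_m(x)=x-\delta_m\chi(x/\delta_m)\,\theta,\qquad\Sigma_m=(f\circ\psi_m,\ g\circ\psi_m,\ x^*,\ \delta_m\theta).$$
The distance from $\Sigma_m$ to $\Sigma$ is at most $C|\theta|+o(1)$ as $m\to\infty$, with $C$ independent of $\theta$. The two systems agree for $|x|\ge\delta_m$. On the ball $|x|\le\delta_mR'$, the system $\Sigma_m$ is the translate of $\Sigma$ by $\delta_m\theta$. In particular, its linearization at its target is $(J,b)$.

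Since $x_m$ is a record point, it is still reachable from $x^*$ in $\Sigma_m$. From $x_m$, follow the path of Step 2, realizing each jump $cb$ by a pulse of length $\delta_mc/\mu$. Under the rescaling used in Lemma 8, the free dynamics of $\Sigma_m$ tend to (7) and the pulses tend to the jumps. We therefore arrive at $\delta_m(\xi'+o(1))$.

By (8) and Lemma 8, the system $\Sigma$ can be steered from the corresponding point $\delta_m(\xi'-\theta+o(1))$ into $W_l$. That trajectory and its free continuation stay in $|x|\le\delta_mR'/2$. Their translate by $\delta_m\theta$ is thus a trajectory of $\Sigma_m$, and it enters the set $W_l$ of $\Sigma_m$. So $\Sigma_m\in\mathfrak X$ and $k_0(\Sigma_m)\ge l$ for large $m$. As $\theta$ can be arbitrarily small, $k_+(\Sigma)\ge l$. ∎

**Lemma 13.** *Let $\Xi$ be a compact set of unit vectors disjoint from $\mathcal C_l$. There are $R>0$ and $c_0\in(0,1)$ with the following property. If a trajectory satisfies $x(t_0)/|x(t_0)|\in\Xi$ and $|x(t)|\le R$ on $[t_0,t_1]$, then*
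$$|x(t_1)|\ge c_0\,e^{\lambda(t_1-t_0)}|x(t_0)|.$$

*Proof.* For $\xi\in\Xi$, separate $-\Pi_l\xi$ from the closed convex cone $Q_l$. This gives a linear functional $p$ with $p\ge0$ on $Q_l$ and $p(\Pi_l\xi)>0$. After adding a small positive multiple of $w_l^T$ and rescaling, we may assume that $p\ge1$ on $\Gamma$.

By compactness and $DS(0)=I$, there are finitely many such functionals and a constant $c_1>0$ with the following property: every small $x$ with $x/|x|\in\Xi$ satisfies $p(\Pi_lS(x))\ge c_1|x|$ for one of them. Choose $R$ so small that this holds for $|x|\le R$, that this ball lies in the basin, and that $\|p\|\,|DS(x)g(x)-b|\le1$ on the ball for each of the functionals.

Take $t_0=0$, choose $p$ for the point $x(0)$, and put $V(t)=p(e^{-Jt}\Pi_lS(x(t)))$. By (3),
$$\dot V=e^{-\lambda t}\Big[p(\gamma(t))+p\big(e^{\lambda t}e^{-Jt}\Pi_l(DS(x)g(x)-b)\big)\Big]u\ge0.$$
Hence $c_1|x(0)|\le V(0)\le V(t_1)\le Ce^{-\lambda t_1}|x(t_1)|$. ∎

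*Proof of Theorem 4.* Part (i) follows from the definition of $k_-$, and $\rho_-\in\Lambda$ by Lemma 9.

(iii) The function $k_+$ is upper semicontinuous by definition. The function $k_-$ is lower semicontinuous. Indeed, regular cancellation of $k\ge1$ modes means that $\mathbf t\mapsto\phi(T,x^*,u_{\mathbf t})$ meets $W_k$ transversally. For large $T$ the intersection lies inside the disk of Proposition 2(ii), or at $x^\bullet$ if $k=n$. By (2) and Proposition 2, it persists under small perturbations. Therefore $\mathfrak G=\{k_+-k_-<1\}$ is open, and $k_\pm$ are locally constant on it.

Now let $\Sigma\in\mathfrak X$ and $k=k_+(\Sigma)$. On any sufficiently small open neighborhood $\mathcal N$ of $\Sigma$, the maximum of $k_0$ equals $k$. So $k_+\le k$ on $\mathcal N$. Apply Lemma 11(i) to a system in $\mathcal N$ with $k_0=k$. We obtain $\tilde\Sigma\in\mathcal N$ with $k_-(\tilde\Sigma)=k_+(\tilde\Sigma)=k$, which proves density.

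If $k<n$, Lemma 9 shows that the eigenvalue of $\tilde\Sigma$ with index $k+1$ is real. The same is then true for $\Sigma$. Thus $\rho_+\in\Lambda$.

(ii) Let $l=k_++1\le n$ and $\lambda=\lambda_l=-\rho_+$, which we have just shown to be real. No trajectory from $x^*$ meets $0$, because $k_0<n$.

By Lemma 12, there is $\delta_0>0$ such that the directions of all record points of norm at most $\delta_0$, over all inputs, lie in a compact set $\Xi$ disjoint from $\mathcal C_l$. Take $R$ and $c_0$ from Lemma 13, and put $\ell=|\lambda|^{-1}\ln(1/c_0)$.

There is a positive $\delta<\min(\delta_0,R,|x^*|)$ such that any trajectory that starts and ends in the ball $|x|\le\delta$, and has norm $R$ at some time in between, lasts at least $\ell$. Otherwise, Proposition 2(i) would give a nonconstant trajectory from $0$ to $0$, and Lemma 11(ii) would give $k_+=n$.

Fix an input, put $q(s)=e^{-\lambda s}|x(s)|$, and let $t$ be a record time with $|x(t)|<\delta$. Let $a_1$ be the first time at which $|x|=\delta$. This is a record time. Given a record time $a_i\in[a_1,t]$, there are two cases.

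- If $|x|<R$ on $[a_i,t]$, then Lemma 13 gives $q(t)\ge c_0q(a_i)$, and we stop.
- Otherwise, let $e_i$ be the first time after $a_i$ at which $|x|=R$. Let $b_i$ be the last record time before $e_i$, and let $a_{i+1}\le t$ be the first record time after $e_i$.

In the second case, Lemma 13 gives $q(b_i)\ge c_0q(a_i)$. There is no record time strictly between $b_i$ and $a_{i+1}$, so $|x(a_{i+1})|=|x(b_i)|\le\delta$. By the choice of $\delta$, we have $a_{i+1}-b_i\ge\ell$. Hence
$$q(a_{i+1})\ge e^{|\lambda|\ell}q(b_i)\ge q(a_i).$$
The time spent on an excursion thus compensates for the factor $c_0$.

Each excursion lasts at least $\ell$, so the process stops, and $q(t)\ge c_0q(a_1)\ge c_0\delta$. The bound $q(t)\ge c_0\delta$ is trivial at record times with $|x(t)|\ge\delta$. Finally, for arbitrary $t$, let $t'\le t$ be the last record time. Then
$$|x(t)|\ge|x(t')|\ge c_0\delta\,e^{\lambda t'}\ge c_0\delta\,e^{\lambda t}.$$
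The constant $c_0\delta$ does not depend on the input. ∎

## Appendix B. Proofs of Theorem 6 and Proposition 7

We again take $x^\bullet=0$.

*Proof of Theorem 6.* By A2, there are $u$ and $T$ such that $y(\alpha)=\phi(T,x^*,\alpha u)$ lies in $\mathcal B(x^\bullet)$ for $\alpha=1$. Since $y(0)=x^*$, there is a largest $\alpha_0\in[0,1)$ with $y(\alpha_0)\notin\mathcal B(x^\bullet)$.

We first find $z\in\mathcal B(x^\bullet)\cap\mathcal D$ with $y(\alpha)\preceq z$ for all $\alpha$ slightly larger than $\alpha_0$. In case (a), take $z=y(1)$. In case (b), take $z\in\mathcal D$ with $z\gg y(\alpha_0)$ in one of the two basins. If $z$ were in $\mathcal B(x^*)$, comparing the free orbits of $y(\alpha)$ and $z$ would give $x^\bullet\preceq x^*$, and hence $x^\bullet=x^*$. So $z\in\mathcal B(x^\bullet)$.

Since $s_1(x)=w_1^Tx+o(|x|)$, we can choose $R$ so small that the ball $|x|\le R$ lies in $\mathcal B(x^\bullet)$ and that $s_1<0$ on $\{x\preceq0,\ |x|=R\}$. The free orbit of $y(\alpha_0)$ never meets this ball. Hence the time $t_\alpha$ at which the free orbit of $y(\alpha)$ first meets it tends to infinity as $\alpha\downarrow\alpha_0$. For $\alpha$ near $\alpha_0$ we thus have
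$$\phi(t_\alpha,y(\alpha),0)\preceq\phi(t_\alpha,z,0),$$
and the right side tends to $0$. Every limit point of the left side therefore lies in $\{x\preceq0,\ |x|=R\}$. So some reachable point of the basin has $s_1<0$. By Proposition 2(i), some pulse train also reaches such a point $x$.

After a further pause of length $m$, the state is $\delta_m(-v_1+o(1))$, where $\delta_m=|s_1(x)|e^{\lambda_1m}$. As $Q_1=\mathbb R_{\ge0}v_1$, we have $-v_1\in\operatorname{int}\mathcal C_1$, and Lemma 8 gives $k_-\ge1$. The remaining claims follow from Theorem 4(i) and $\rho_-\in\Lambda$. ∎

*Proof of Proposition 7.* Let $k=n$, or let $k<n$ be such that $\lambda=\lambda_{k+1}$ is real. By Lemma 11(i) and the upper semicontinuity of $k_+$, it suffices to construct $\Sigma$ with $k_0=k_+=k$.

If $k<n$, put $l=k+1$, $\kappa=1/(4|b|)$ and
$$V(y)=w_l^Ty+\kappa|\Pi_ky|-\kappa|(I-\Pi_l)y|.$$
Suppose that $\dot y=Jy+bu+e$, where $|e|\le\eta(|y|+u)$. The gaps between $\lambda$ and the real parts of the other eigenvalues give $\beta>0$ such that, almost everywhere,
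$$\dot V\ge\lambda V+\kappa\beta\big(|\Pi_ky|+|(I-\Pi_l)y|\big)+\tfrac12u-C\eta(|y|+u).$$
We also have $|y|\le C(|V|+|\Pi_ky|+|(I-\Pi_l)y|)$. For small $\eta$, it follows that
$$\dot V\ge-C'|V|,\tag{9}$$
so the inequality $V>0$ is preserved. If $k=n$, all conditions on $V$ below are omitted.

Choose a nonzero $\xi\in\operatorname{int}\mathcal C_k$ with $V(\xi)>0$. This is possible because we may add a large multiple of $v_l$. Lemma 8 does not involve $x^*$, so it applies to $\dot x=Jx+bu$. It gives a trajectory from a small multiple of $\xi$ into $W_k$, which we continue freely. For $k=0$ no pulses are needed. By (9), $V>0$ along this trajectory. Let $x_0$ be a point of largest norm on it.

Put $x^*=e^{-J\sigma}x_0$ with $\sigma>0$ small. Choose closed balls $D'\subset\operatorname{int}D$ centered at $x^*$, with $D\subset\{|x|>|x_0|,\ V>0\}$. Choose a smooth $f$ that equals $Jx$ outside $D'$ and has a stable hyperbolic fixed point at $x^*$. Choose a smooth $g$ that equals $b$ outside $D$ and $(Jx-f(x))/\mu$ on $D'$.

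The curve $e^{Jt}x^*$, $0\le t\le\sigma$, is a trajectory of this system: use $u=\mu$ in $D'$ and $u=0$ elsewhere. It ends at $x_0$, from where the linear trajectory can be followed without meeting $D$. So $\Sigma=(f,g,x^*,0)$ belongs to $\mathfrak X$ and has $k_0\ge k$. This finishes the case $k=n$.

Let $k<n$, let $\tilde\Sigma$ be close to $\Sigma$, and put $y=x-\tilde x^\bullet$. On $D$ we have $V(y)>0$. Outside $D$, the dynamics have the form assumed in (9), because $\tilde f-f$ has a small Lipschitz constant and $\tilde g-g$ is small. Thus $V(y)>0$ along every trajectory from $\tilde x^*$.

On the other hand, a free orbit in the set $W_l$ of $\tilde\Sigma$ either is $\tilde x^\bullet$ itself or approaches it tangentially to a subspace close to $\ker\Pi_l$. On $\ker\Pi_l$ we have $V(y)=-\kappa|y|$, so $V\le0$ eventually along such an orbit. Hence $W_l$ is not reachable in $\tilde\Sigma$, and $k_+(\Sigma)\le k$. ∎
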